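\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{\bf Gradient Approximation with Delaunay and Optimal Triangulations of a Random Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dimension $p\ge3$, the maximum gradient error of Delaunay interpolation on $n$ random points diverges at the exact rate $n^{1/2-1/p}$, even for a noiseless quadratic and away from the boundary. We construct another triangulation of the same points that attains the optimal rate $n^{-1/p}$ in every $L^q$ norm with $q<\infty$, and attains it uniformly up to logarithms. The construction gives a maximum angle condition with polynomial constants for point sets with no separation, without adding, moving or deleting a point. We also prove lower bounds for all triangulations. In the plane the bounds match: the best triangulation of a random sample has largest angle $\pi-\Theta(\log\log n/\log n)$ away from the boundary.
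\end{abstract}

\noindent KEY WORDS: Lower bounds, Maximum angle condition, Piecewise linear interpolation, Slivers, Weighted Delaunay triangulation.

\section{Introduction}

The Delaunay triangulation learner (DTL) of Liu and Yin \cite{LY} approximates a function $\phi$ of $p$ variables by triangulating $n$ random points and fitting an affine function on each simplex. Two of their results support its use for smooth, noiseless data. The first is geometric optimality: the Delaunay triangulation minimizes a quadratic loss over all triangulations of the sample (their Theorem 1, based on Rajan \cite{Rajan}). The second is local adaptivity: the fitted gradient converges at each fixed point (their Theorem 7).

This paper determines how far local adaptivity can be strengthened, both for the Delaunay triangulation and for other triangulations of the same points. All results concern a region away from the boundary.
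\begin{itemize}
\item[(1)] For $p\ge3$ and every $C^2$ target whose Hessian is somewhere non-scalar, the gradient of the DTL converges in $L^q$ if and only if $q<3p/(p-2)$. Its maximum error has exact order $n^{1/2-1/p}$ (Theorem \ref{thm:del}).
\item[(2)] Another triangulation, chosen without seeing the responses, attains the optimal gradient rate in every $L^q$ with $q<\infty$. It loses only logarithms for $q=\infty$ (Theorem \ref{thm:rate}).
\item[(3)] The underlying result holds for arbitrary point sets. If the balls of some radius contain between one and $K$ points, there is a triangulation whose interpolation operator enlarges Lipschitz constants by a factor $O(K^{p+2})$. The points may be arbitrarily close together (Theorem \ref{thm:upper}).
\item[(4)] A power of $K$ is necessary in every dimension $p\ge2$, whichever triangulation is used. In the plane the best factor has exact order $K$ (Corollary \ref{cor:K}).
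\item[(5)] For a random sample, the best factor has exact order $\log n/\log\log n$ when $p=2$. For $p\ge3$ it lies between two positive powers of $\log n$, whereas the Delaunay factor has order $\sqrt n$ (Theorems \ref{thm:random} and \ref{thm:del}).
\end{itemize}

\section{Delaunay Triangulation and Flat Simplices}

Throughout, $p\ge2$, $B(x,r)$ is a closed Euclidean ball, and a simplex is a nondegenerate $p$-simplex. Let $P\subset\R^p$ be finite with a full-dimensional convex hull. A \emph{triangulation} of $P$ is a simplicial complex with union $\conv P$ and vertex set exactly $P$. We write $\hat F_\cT$ for the piecewise linear interpolant of $\phi$ on a triangulation $\cT$, and $\nabla_S\phi$ for the gradient of the affine interpolant on a simplex $S$.

\begin{definition}
The flatness of $S$ is
\[
\kappa(S)=\max\{|\nabla_S\phi|:\phi\text{ is $1$-Lipschitz on the vertices of }S\}\ge1 .
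\]
\end{definition}

Equivalently, $\kappa(S)$ is the largest length of a vector $g$ with $|g\cdot e|\le1$ for every unit edge direction $e$. This is the quantity in Jamet's form \cite{Jamet} of the maximum angle condition \cite{BA}. For a triangle these vectors form a hexagon circumscribed about the unit circle, so
\begin{equation}\label{eq:angle}
\kappa(S)=1/\cos(\vartheta/2),\qquad \vartheta=\text{the largest angle of }S.
\end{equation}
Applying the definition to $y\mapsto\phi(y)-\nabla\phi(x)\cdot y$ gives, for $\phi\in C^1$ and $x\in S$,
\begin{equation}\label{eq:err}
|\nabla_S\phi-\nabla\phi(x)|\le\kappa(S)\max_{y\in S}|\nabla\phi(y)-\nabla\phi(x)|.
\end{equation}

Given heights $u:P\to\R$, suppose that each lifted point $(v,u(v))$ is a vertex of the lower convex hull of the lifted points. Project that hull to $\R^p$ and refine any nonsimplicial cells by a small generic perturbation of the heights. The result is a \emph{regular}, or weighted Delaunay, triangulation $\cT_u$ of $P$; see \cite{DRS}. We use only the following property:
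\begin{equation}\label{eq:regular}
\text{the vertices of }S\in\cT_u\text{ minimize }v\mapsto u(v)-\nabla_Su\cdot v\text{ over }P.
\end{equation}
The choice $u(x)=|x|^2/2$ gives the Delaunay triangulation $\cD$, and then $\nabla_Su$ is the circumcenter of $S$.

For $p\ge3$ it is well known that $\cD$ can contain slivers, which are very flat simplices with small circumradius. Cheng et al.\ \cite{CDEFT} remove them in dimension three by assigning weights, assuming a bounded ratio of circumradius to shortest edge. Cheng, Dey and Ramos \cite{CDR} extend this method to well-spaced samples in higher dimensions. Boissonnat, Dyer and Ghosh \cite{BDG} move the points of a net and analyze the perturbation with the local lemma. Bern et al.\ \cite{BCER} bound dihedral angles by adding points. Williams and Wintraecken \cite{WW} prove gradient estimates for protected Delaunay meshes, and \cite{QLMKR} gives a recent review of sliver removal. These results do not cover a triangulation of an entire independent sample, whose closest pair is at distance about $n^{-2/p}$, far below the typical spacing $n^{-1/p}$.

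In the plane, Bern, Eppstein and Yao \cite{BEY} show that the expected largest angle of a Poisson--Delaunay triangulation in a window of area $n$ is $\pi-\Theta(n^{-1/5})$. Edelsbrunner, Tan and Waupotitsch \cite{ETW} compute a triangulation that minimizes the largest angle. We know of no earlier determination of the optimal angle for random points.

\section{Cone-Weighted Triangulation Learner}

\subsection{Formalization}

Give each $v\in P$ a range $r_v>0$ and a weight $\xi_v>0$, subject to
\begin{equation}\label{eq:budget}
\sum_{v:\,|x-v|\le r_v}\xi_v\le\frac12\qquad\text{for all }x\in\R^p .
\end{equation}
The learner interpolates on $\cT_u$, where
\begin{equation}\label{eq:lift}
u(x)=\frac12|x|^2-\frac12\sum_{v\in P}\xi_v\,(r_v-|x-v|)_+^2 .
\end{equation}
The graph of $u$ is a paraboloid with a conical tip above each data point. Changing the heights to avoid slivers is the idea of \cite{CDEFT}. There the height of one point is changed by an amount limited by the distance to its nearest neighbor. Here each weight changes the heights of all nearby points together, and this removes the need for separation.

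\subsection{Choice of the Weights}\label{sec:alg}

Let $R:\R^p\to(0,\infty)$ be an $\varepsilon$-Lipschitz function, the \emph{local scale}. Let $b>0$, put $K(x)=bR(x)^p$, and assume that
\begin{equation}\label{eq:count}
\#\big(P\cap B(x,R(x))\big)\le K(x)\qquad\text{for all }x\in\R^p .
\end{equation}

\begin{definition}
A point $x$ is surrounded if $\dist(y,P)\le R(x)$ for all $y\in B(x,2R(x))$.
\end{definition}

Every open half-space with a surrounded point on its boundary meets $P$. Hence surrounded points are interior to $\conv P$.

For each simplex $S$ with vertices in $P$, fix a vertex $v_S$ and put $R_S=R(v_S)$ and $K_S=K(v_S)$. Call $S$ \emph{bad} if
\[
\diam S\le11R_S\quad\text{and}\quad\kappa(S)>MK_S^{p+2}.
\]
The constants $\varepsilon,L,\eta,M$ depend only on $p$ and are fixed in the proof of Theorem \ref{thm:upper}. The weights are chosen as follows.
\begin{itemize}
\item[(1)] Put $r_v=LR(v)$, and draw the $\xi_v$ independently and uniformly from $(0,\eta/K(v))$.
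\item[(2)] While the event $E_S=\{|\nabla_Su-v_S|\le11R_S\}$ holds for some bad $S$, redraw the weights on which it depends. These are the $\xi_w$ for which $B(w,r_w)$ contains a vertex of $S$.
\item[(3)] Return $\cT_u$.
\end{itemize}

\section{Theoretical Properties}

We begin with arbitrary point sets, then turn to random samples, and finally deduce the gradient rates. The positive constants $c,C$ may change from line to line. In Section \ref{sec:det} they depend only on $p$.

\subsection{Geometrical Optimality Properties}\label{sec:det}

\begin{lemma}\label{lem:tip}
Under \eqref{eq:budget}, for each $v\in P$ there is $g_v\in\R^p$ with $|g_v-v|\le\frac12\max_wr_w$ such that the function \eqref{eq:lift} satisfies
\[
u(x)\ge u(v)+g_v\cdot(x-v)+\xi_vr_v|x-v|\qquad\text{for all }x .
\]
In particular, every lifted point is a vertex of the lower hull.
\end{lemma}

\begin{proof}
Put $\psi_w(x)=\frac12|x-w|^2-\frac12(r_w-|x-w|)_+^2$. As a function of $t=|x-w|$ its derivative is $\max(r_w,t)$. Thus $\psi_w$ is convex and $\psi_w(x)\ge\psi_w(w)+r_w|x-w|$. Consider
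\[
U(x)=u(x)-\xi_v\psi_v(x)=\tfrac12|x|^2-\tfrac12\xi_v|x-v|^2+\sum_{w\ne v}\xi_w\big(\psi_w(x)-\tfrac12|x-w|^2\big).
\]
Near any given point, the nonzero terms of the sum have total weight at most $1/2$, and also $\xi_v\le1/2$. So $U$ is locally convex, and hence convex. It is differentiable at $v$, and $g_v=\nabla U(v)$ satisfies $|g_v-v|\le\sum_{w\ne v}\xi_w(r_w-|v-w|)_+\le\frac12\max_w r_w$. Add the tangent inequality for $U$ to the inequality for $\xi_v\psi_v$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\varepsilon\le1/5$, and let $\cT_u$ be a regular triangulation with $0\le|v|^2-2u(v)\le R(v)^2$ on $P$. If $x$ is surrounded and $x\in S\in\cT_u$, then $|\nabla_Su-x|\le2R(x)$ and $S\subset B(x,5R(x))$.
\end{lemma}

\begin{proof}
Write $R=R(x)$, $z=\nabla_Su$ and $t=|z-x|$. By \eqref{eq:regular}, the vertices $v_i$ of $S$ minimize $|v-z|^2-(|v|^2-2u(v))$ over $P$. The minimum $\mu$ therefore satisfies
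\[
|v_i-z|^2-R(v_i)^2\le\mu\le\dist(z,P)^2 .
\]
Let $x=\sum\lambda_iv_i$ in barycentric coordinates, and let $H=\sum\lambda_i|v_i-x|^2$ be the geometric loss of \cite{LY}. Since $R(v_i)^2\le2R^2+2\varepsilon^2|v_i-x|^2$, averaging gives
\[
\mu\ge t^2+H-2R^2-2\varepsilon^2H\ge t^2-2R^2 .
\]
If $t\ge2R$, some point of $P$ is within $R$ of $x+2R(z-x)/t$. Then $\mu\le(t-R)^2\le t^2-3R^2$, a contradiction. So $t<2R$, and consequently $\mu\le R^2$. It follows that
\[
|v_i-x|\le2R+|v_i-z|\le3R+R(v_i)\le4R+\varepsilon|v_i-x|,
\]
whence $|v_i-x|\le5R$.
\end{proof}

In the plane the conical tips suffice, and no randomness is needed.

\begin{lemma}\label{lem:plane}
Let $p=2$ and $R\equiv h$, and let $u$ be given by \eqref{eq:lift}, with \eqref{eq:budget} and all $r_v\le h$. Every $S\in\cT_u$ containing a surrounded point has $\kappa(S)\le8h/\min_v(\xi_vr_v)$.
\end{lemma}

\begin{proof}
Let the largest angle $\vartheta$ be at $v$, between the unit edge vectors $e_1,e_2$. Lemma \ref{lem:tip} gives $(\nabla_Su-g_v)\cdot e_j\ge\xi_vr_v$ for $j=1,2$. Adding the two inequalities yields $|\nabla_Su-g_v|\cos(\vartheta/2)\ge\xi_vr_v$. Lemmas \ref{lem:tip} and \ref{lem:local} give $|\nabla_Su-g_v|\le2h+5h+h/2$. Now use \eqref{eq:angle}.
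\end{proof}

In higher dimensions we need to know that the flatness of a simplex is detected by one of the cones at its vertices. Write $d_v(x)=|x-v|$.

\begin{lemma}\label{lem:detect}
There is $\gamma=\gamma(p)\in(0,1]$ such that every simplex $S$ has a vertex $v$ with $|\nabla_Sd_v|\ge\gamma\kappa(S)$.
\end{lemma}

\begin{proof}
Number the vertices $v_0,\dots,v_p$. For $j\ge1$ let $v_j'$ be a point of $\{v_0,\dots,v_{j-1}\}$ nearest to $v_j$. Put $\ell_j=|v_j-v_j'|$ and $\nu_j=\delta_{v_j}-\delta_{v_j'}$. On finitely supported signed measures of total mass zero, the formula
\[
\langle\nu,\nu'\rangle=-\iint|x-y|\,d\nu(x)\,d\nu'(y)=c_p\int_{\R^p}\frac{\hat\nu(\zeta)\overline{\hat\nu'(\zeta)}}{|\zeta|^{p+1}}\,d\zeta
\]
defines an inner product. The second equality follows from $|x|=c_p\int(1-\cos\zeta\cdot x)|\zeta|^{-p-1}d\zeta$. Let $G$ be the Gram matrix of $\nu_1,\dots,\nu_p$. The triangle inequality gives $|G_{ij}|\le2\ell_j$.

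We bound $\det G$ by Pitt's argument for local nondeterminism \cite{Pitt}. Fix a smooth $\chi$ supported in the open unit ball, with $\chi(0)=1$. If $\nu\in\nu_j+\operatorname{span}(\nu_1,\dots,\nu_{j-1})$, then $\int\chi((x-v_j)/\ell_j)\,d\nu(x)=1$. By Fourier inversion and the Cauchy--Schwarz inequality,
\[
1\le C\langle\nu,\nu\rangle\int\ell_j^{2p}|\hat\chi(\ell_j\zeta)|^2|\zeta|^{p+1}d\zeta\le C\langle\nu,\nu\rangle/\ell_j .
\]
Gram--Schmidt orthogonalization now gives $\det G\ge c\prod_j\ell_j$. The matrix $\tilde G=(G_{ij}/\ell_j)$ thus has entries bounded by $2$ and determinant at least $c$. By Cramer's rule, $\|\tilde G^{-1}\|\le C$.

Write a unit vector as $e=\sum_j\beta_j(v_j-v_j')$. Then $e\cdot\nabla_S\phi=\sum_j\beta_j\int\phi\,d\nu_j$ for every $\phi$. In particular $(G\beta)_i=-e\cdot\nabla_S(d_{v_i}-d_{v_i'})$. For $1$-Lipschitz $\phi$ we conclude that
\[
|e\cdot\nabla_S\phi|\le\sum_j\ell_j|\beta_j|=\|\tilde G^{-1}G\beta\|_1\le C\max_i|\nabla_Sd_{v_i}| .\qedhere
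\]
\end{proof}

We use the following form of the local lemma. Suppose that finitely many events are determined by independent variables. For each event $E$, suppose that the probabilities of the events sharing a variable with $E$, including $E$ itself, sum to at most $1/4$. Then repeatedly redrawing the variables of an event that holds leads to a state in which none holds, after at most $4\sum_E\PP(E)$ redrawings in expectation. This is Theorem 1.2 of Moser and Tardos \cite{MT}, with $x(E)=2\PP(E)$ and null events discarded.

\begin{theorem}\label{thm:upper}
There are $\varepsilon,L,\eta,M,C$, depending only on $p$, with the following property. Under \eqref{eq:count}, the procedure of Section \ref{sec:alg} stops after at most $\#P$ redrawings in expectation. It returns a triangulation of $P$ in which every simplex $S$ containing a surrounded point $x$ satisfies
\[
S\subset B(x,5R(x)),\qquad\kappa(S)\le CK(x)^{p+2}.
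\]
\end{theorem}

\begin{proof}
Put $L=24/\gamma$ and $\varepsilon=1/(20L)$. On $B(x,10LR(x))$ the function $R$ lies between $R(x)/2$ and $2R(x)$. Covering this ball by balls of radius $R(x)/2$ and using \eqref{eq:count} gives
\begin{equation}\label{eq:count2}
\#\big(P\cap B(x,10LR(x))\big)\le C_1K(x).
\end{equation}
Put $\eta=1/(2^{p+2}C_1L^2)$. If $|x-v|\le r_v$, then $|R(x)-R(v)|\le R(v)/20$, so $r_v\le2LR(x)$ and $\xi_v\le2^p\eta/K(x)$. The sum in \eqref{eq:budget} is therefore at most $1/(4L^2)$, and $0\le|x|^2-2u(x)\le R(x)^2$. Lemmas \ref{lem:tip} and \ref{lem:local} apply to every draw of the weights.

Let $S$ be bad, and take the vertex $v$ given by Lemma \ref{lem:detect}. We have $R_S/2\le R(v)\le2R_S$, so $\diam S\le22R(v)<r_v$. On $S$, the coefficient of $\xi_v$ in \eqref{eq:lift} is thus
\[
k_v=-\tfrac12r_v^2+r_vd_v-\tfrac12d_v^2 .
\]
The last term has Lipschitz constant at most $\diam S$ on $S$. Hence
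\[
|\nabla_Sk_v|\ge\kappa(S)\big(\gamma LR(v)-22R(v)\big)\ge\kappa(S)R_S .
\]
Given the other weights, $E_S$ confines $\xi_v$ to an interval of length at most $22/\kappa(S)$. Consequently
\[
\PP(E_S)\le\frac{22K(v)}{\eta\,\kappa(S)}\le\frac{C}{MK_S^{p+1}} .
\]

Suppose that $E_S$ and $E_{S'}$ share the variable $\xi_w$. There are vertices $y\in S$ and $y'\in S'$ in $B(w,r_w)$. Along the chain $v_S,y,w,y',v_{S'}$, each step has length at most $L$ times the value of $R$ at one of its ends. Each step therefore changes $R$ by a factor at most $20/19$. It follows that $R_{S'}\ge R_S/2$ and $S'\subset B(v_S,10LR_S)$. By \eqref{eq:count2} there are at most $(C_1K_S)^{p+1}$ such simplices $S'$. Their probabilities sum to at most $C/M$, and we choose $M$ to make this at most $1/4$.

The local lemma now applies. Bad simplices with a common vertex share its weight, so $\sum_S\PP(E_S)\le\#P/4$. This gives the bound on the number of redrawings.

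Finally, let $S$ belong to the output and contain a surrounded point $x$. Lemma \ref{lem:local} gives $S\subset B(x,5R(x))$, and hence $R(x)\le1.1R_S$. It follows that $\diam S\le11R_S$ and $|\nabla_Su-v_S|\le7R(x)\le11R_S$. Since the procedure has stopped, $S$ cannot be bad. Thus $\kappa(S)\le MK_S^{p+2}\le CK(x)^{p+2}$.
\end{proof}

We next construct point sets that force a flat simplex in every triangulation, regular or not. Let $s>0$ be small. For $p\ge3$, let $y_1,\dots,y_k$ be a maximal $s$-separated subset of the unit sphere. For $p=2$, let them be the vertices of a regular polygon inscribed in the unit circle, with $k=\lceil1/s\rceil$. In both cases $k\le Cs^{1-p}$. An \emph{$s$-shell} is a set $A=\{v_1,\dots,v_k\}$ with $|v_i-y_i|\le s^3$ for all $i$.

\begin{theorem}\label{thm:lower}
Let $s$ be sufficiently small. Suppose that $A=P\cap B(0,5)$ is an $s$-shell and that $B(0,2)$ is interior to $\conv P$. Then every triangulation of $P$ has a simplex $S$ meeting $B(0,2)$ with
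\[
\kappa(S)\ge c/s\quad(p=2),\qquad\kappa(S)\ge c/\sqrt s\quad(p\ge3).
\]
\end{theorem}

\begin{proof}
Let $\Gamma\ge2$ be twice the largest flatness of a simplex meeting $B(0,2)$. For $x\in B(0,2)$ with barycentric representation $x=\sum\lambda_iw_i$, put $m(x)=\sum\lambda_i|w_i-x|$. The interpolant of $d_x$ is $(\Gamma/2)$-Lipschitz on $B(0,2)$. It equals $m(x)$ at $x$ and $|v-x|$ at each $v\in A$. Every point of the unit sphere is within $4s$ of $A$, so
\begin{equation}\label{eq:clear}
m(x)\le\Gamma\dist(x,A)\le\Gamma\big(\big||x|-1\big|+4s\big).
\end{equation}
Let $S_0$ be a simplex containing the origin. If it has a vertex $z\notin A$, then $z/|z|\in S_0$ has barycentric coordinate at least $1/|z|$ at $z$. Then $m(z/|z|)\ge4/5$, so $\Gamma\ge1/(5s)$ and we are done. We may therefore assume that all vertices of $S_0$ lie in $A$.

\medskip\noindent\emph{The case $p=2$.}
The set $A$ is in convex position, and each side of its polygon subtends an angle at most $2\pi s$ at every other vertex. One edge of $S_0$ is a diagonal. Among the diagonals $v_iv_j$ in the triangulation, with indices read cyclically, choose one with $j-i\ge2$ minimal. Let $v_iv_jz$ be the adjacent triangle on the side of $v_{i+1}$.

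If $z\in A$, minimality forces $j=i+2$ and $z=v_{i+1}$. Two angles of this triangle are at most $2\pi s$, so its flatness is at least $1/(2\pi s)$.

Suppose that $z\notin A$. The triangle does not contain $v_{i+1}$. Hence, for one endpoint $v$ of the diagonal, the ray $vz$ lies between the diagonal and the ray $vv_{i+1}$. It then makes an angle at most $2\pi s$ with the ray $vw$ for some $w\in A\setminus\{v\}$. Put $r=|w-v|$, and note that $r\le\frac34|z-v|$. The point $y$ of the edge $vz$ at distance $r$ from $v$ satisfies
\[
|y-w|\le2\pi sr,\qquad m(y)=2r\big(1-r/|z-v|\big)\ge r/2 .
\]
By \eqref{eq:clear}, $\Gamma\ge1/(4\pi s)$.

\medskip\noindent\emph{The case $p\ge3$.}
Suppose, for a contradiction, that $40\Gamma^2s<1$. Since $(y_j-y_i)\cdot y_i\le-s^2/2$ for $i\ne j$, we have
\begin{equation}\label{eq:inward}
(w-v)\cdot v<0\qquad\text{for distinct }v,w\in A .
\end{equation}
Consider an edge of length $\ell$ with both ends in $A$. Its midpoint $x$ has $m(x)=\ell/2$ and $\big||x|^2-1+\ell^2/4\big|\le s$. By \eqref{eq:clear}, $\ell/2\le\Gamma(5s+\ell^2/4)$. Every such edge is therefore either \emph{short}, with $\ell\le20\Gamma s$, or \emph{long}, with $\ell>1/\Gamma$. A long edge is longer than two short edges together, and its midpoint lies inside the unit ball.

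A simplex with a long edge $vw$ has all its vertices in $A$. Indeed, let $x$ be the midpoint of $vw$, and suppose that $z\notin A$ is another vertex. The segment $xz$ meets the unit sphere at $y=(1-t)x+tz$ with $t\le1/3$. Then $|v-w|/3\le m(y)\le4\Gamma s$, which is impossible for a long edge.

The simplex $S_0$ has diameter greater than $1/2$, so it has a long edge. Choose a unit vector $e$ such that the heights $w\cdot e$, $w\in P$, are distinct and both ends of this edge have height at least $-1/4$. Among all long edges, take one whose lower end $v$ is as high as possible. Then $v\cdot e\ge-1/4$.

Call a simplex \emph{marked} if it contains a long edge $vw$ with $w$ higher than $v$. In a marked simplex, every vertex $z$ higher than $v$ is joined to $v$ by a long edge. Otherwise $vz$ would be short, so $zw$ would be long with both ends higher than $v$, contrary to the choice of $v$.

Each simplex $S$ containing $v$ generates a closed cone $\{t(y-v):t\ge0,\ y\in S\}$, and these cones cover $\R^p$. Let $\mathcal C_1$ and $\mathcal C_2$ be the unions of the cones of the marked and the unmarked simplices. They have no common point in the half-space $W=\{d:d\cdot e>0\}$. Such a point would lie in the cone of a face shared by a marked and an unmarked simplex. That face would have a vertex higher than $v$, and then both simplices would be marked.

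Since $W$ is connected and meets $\mathcal C_1$, we obtain $W\subset\mathcal C_1$. By \eqref{eq:inward}, $d\cdot v\le0$ for all $d\in\mathcal C_1$. But $d=v+e$ lies in $W$ and has $d\cdot v>0$. This contradiction shows that $\Gamma\ge(40s)^{-1/2}$.
\end{proof}

Take $R\equiv h$ in the definition of a surrounded point, and consider all finite sets with at most $K$ points in any ball of radius $h$. Let $\kappa_p(K)$ be the least number such that each of these sets has a triangulation with $\kappa(S)\le\kappa_p(K)$ whenever $S$ contains a surrounded point. By scaling, it does not depend on $h$.

\begin{corollary}\label{cor:K}
For all large $K$,
\[
cK\le\kappa_2(K)\le16K,\qquad cK^{1/(2p-2)}\le\kappa_p(K)\le CK^{p+2}\quad(p\ge3).
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Lemma \ref{lem:plane} with $r_v=h$ and $\xi_v=1/(2K)$, and from Theorem \ref{thm:upper} with $b=K/h^p$. For the lower bounds, add to an $s$-shell the integer points of a large cube centered at the origin that lie outside $B(0,5)$. With $h=5+2\sqrt p$, every point of $B(0,2)$ is surrounded, and each ball of radius $h$ contains at most $Cs^{1-p}$ points. Choose $s$ so that this equals $K$, and apply Theorem \ref{thm:lower}.
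\end{proof}

\subsection{Geometrical Asymptotic Properties}

From now on $P=\{X_1,\dots,X_n\}$, where the $X_i$ are independent with a density $f$ on $[0,1]^p$ bounded away from zero and infinity. Fix $\Omega=[\delta,1-\delta]^p$ with $0<\delta<1/2$. Constants may also depend on $f$ and $\delta$, and $n$ is large. Put
\[
\Lambda(\cT)=\max\{\kappa(S):S\in\cT,\ S\cap\Omega\ne\emptyset\},\qquad\omega_n=\frac{\log n}{\log\log n}.
\]

\begin{lemma}\label{lem:scale}
Let $\varepsilon$ be as in Theorem \ref{thm:upper}. There is a local scale $R$, determined by the sample, that satisfies \eqref{eq:count} with $b=b_0n$ for a constant $b_0$, and for which
\begin{equation}\label{eq:tail}
\PP\big(R(x)>tn^{-1/p}\big)\le Ce^{-ct^p}\qquad(x\in\R^p,\ t>0).
\end{equation}
Let $h_n=C_0(\log n/n)^{1/p}$ with $C_0$ large. On an event $G_n$ of probability $1-O(n^{-2})$, we have $R\le h_n$ on $[0,1]^p$, and every point of $\Omega$ is surrounded both for $R$ and for the constant scale $h_n$.
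\end{lemma}

\begin{proof}
Call $B(y,r)$ \emph{irregular} if it contains more than $b_0nr^p$ sample points, or if $y\in[0,1]^p$, $r\le1$ and it contains none. For $b_0\ge1$, irregular balls have radius at most one. Define the $\varepsilon$-Lipschitz function
\[
R(x)=n^{-1/p}+\sup\{(2r-\varepsilon|x-y|)_+:B(y,r)\text{ is irregular}\}.
\]
No ball $B(y,R(x))$ with $|y-x|\le2R(x)$ is irregular, since that would give $R(x)>(2-2\varepsilon)R(x)$. This proves \eqref{eq:count}. It also shows that $x$ is surrounded whenever $B(x,2R(x))\subset[0,1]^p$.

Suppose that $R(x)>(1+2t)n^{-1/p}$ with $t\ge1$. Then for some $\rho=2^jtn^{-1/p}\le1$, $j\ge0$, there is an irregular ball $B(y,r)$ with $\rho\le r<2\rho$ and $|y-x|\le4\rho/\varepsilon$. Approximate $y$ by a point of a finite net. Either one of $C$ fixed balls of radius $3\rho$ contains more than $b_0n\rho^p$ points, or one of $C$ fixed balls of radius $\rho/2$, centered in the cube, is empty. For large $b_0$, binomial tail bounds give probability at most $Ce^{-cn\rho^p}$. Summing over $j$ proves \eqref{eq:tail}.

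A union bound over a grid of mesh about $n^{-1/p}$, with the Lipschitz property, gives $R\le h_n$ on the cube with probability $1-O(n^{-2})$. On this event $\dist(y,P)\le R(y)\le h_n$ for all $y$ in the cube, and the remaining assertions follow.
\end{proof}

\begin{theorem}\label{thm:random}
Let $\Lambda_n^*$ be the minimum of $\Lambda(\cT)$ over all triangulations of the sample. With probability $1-O(n^{-2})$,
\[
c\,\omega_n\le\Lambda_n^*\le C\omega_n\quad(p=2),\qquad c\,\omega_n^{1/(2p-2)}\le\Lambda_n^*\le C(\log n)^{p+2}\quad(p\ge3).
\]
In particular, for $p=2$ the least possible largest angle of the triangles meeting $\Omega$ is $\pi-\Theta(1/\omega_n)$.
\end{theorem}

\begin{proof}
For the lower bounds we find a copy of the bad configuration in the sample, as Bose et al.\ \cite{BDLSV} do for dilation. Put $s=(c_0\omega_n)^{-1/(p-1)}$, so that an $s$-shell has $k\le Cc_0\omega_n$ points. Place $cn$ disjoint balls of radius $5n^{-1/p}$ in $\Omega$, and first replace the sample by a Poisson process of intensity $nf$. The points in a given ball form an $s$-shell, after translation and scaling by $n^{1/p}$, with probability at least
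\[
e^{-C}(cs^{3p})^k\ge n^{-1/2},
\]
provided $c_0$ is small. These events are independent, so all of them fail with probability at most $e^{-c\sqrt n}$. Conditioning on there being exactly $n$ points multiplies this by at most $C\sqrt n$. Flatness is invariant under scaling, so on $G_n$ Theorem \ref{thm:lower} gives both lower bounds.

The upper bound for $p\ge3$ follows from Theorem \ref{thm:upper} and Lemma \ref{lem:scale}, since $K(x)\le C\log n$ on $\Omega$ when $G_n$ holds.

For $p=2$, divide the plane into square cells of side $n^{-1/2}$. Call a sample point \emph{heavy} if its cell contains more than $m=(\log n)^{1/4}$ points, and \emph{light} otherwise. Put $N=\lceil20\omega_n\rceil$ and $j=\lceil N/m\rceil$. Each disc of radius $h_n$ meeting $[0,1]^2$ lies in one of $O(n)$ fixed blocks of $J\asymp\log n$ cells. If a block contains at least $N$ heavy points, then some $j$ of its cells together contain at least $N$ points. For a given block this has probability at most
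\[
J^j(Cj/N)^N=\exp\big\{-(\tfrac14+o(1))N\log\log n\big\}=n^{-5+o(1)} .
\]
We may therefore assume that every disc of radius $h_n$ contains at most $N$ heavy points.

Take $r_v=h_n$ for heavy points and $r_v=n^{-1/2}$ for light points, and put $\xi_v=h_n/(4Nr_v)$. Heavy points contribute at most $1/4$ to the sum in \eqref{eq:budget}. Light points contribute at most $Cm\sqrt{\log n}/N=o(1)$. On $G_n$, Lemma \ref{lem:plane} gives $\Lambda(\cT_u)\le32N$. The statement about angles follows from \eqref{eq:angle}.
\end{proof}

To compare this with the Delaunay triangulation we need one estimate on random simplices. For $\theta=(\theta_0,\dots,\theta_p)$ in $(\mathbb S^{p-1})^{p+1}$, let $\Delta(\theta)$ be the volume of their convex hull.

\begin{lemma}\label{lem:small}
If $p\ge3$ and the $\theta_j$ are independent and uniform, then $\PP(\Delta\le t)\le Ct$.
\end{lemma}

\begin{proof}
We have $p!\,\Delta=D_1\cdots D_p$, where $D_j$ is the distance from $\theta_j$ to the affine hull of $\theta_0,\dots,\theta_{j-1}$. A one-dimensional projection of $\theta_p$ has bounded density because $p\ge3$. Hence $\PP(\Delta\le t)\le Ct\,\E[(D_1\cdots D_{p-1})^{-1}]$.

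For $j<p$ the affine hull has codimension at least two. A two-dimensional projection of $\theta_j$ has density at most $C(1-|y|^2)^{-1/2}$ on the unit disc, so it gives mass at most $Ca^{3/2}$ to any disc of radius $a$. Thus $\E(D_j^{-1}\mid\theta_0,\dots,\theta_{j-1})\le C$. Successive conditioning completes the proof.
\end{proof}

\subsection{Smooth and Noiseless Case}

Write $\mathcal E_q(\cT)=\|\nabla\hat F_\cT-\nabla\phi\|_{L^q(\Omega)}$, which is defined on $G_n$. The notation $Y_n\asymp_\PP y_n$ means that $Y_n/y_n$ and $y_n/Y_n$ are both bounded in probability. In the next theorem, constants may depend on $q$ and $\phi$.

\begin{theorem}\label{thm:del}
Let $p\ge3$ and $\phi\in C^2([0,1]^p)$. Suppose that at some interior point of $\Omega$ the Hessian of $\phi$ is not a multiple of the identity. Then $\Lambda(\cD)\asymp_\PP\sqrt n$, and
\[
\mathcal E_q(\cD)\ \begin{cases}
=O_\PP(n^{-1/p}),&1\le q<3,\\
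=O_\PP\big(n^{-1/p}(\log n)^{1/3}\big),&q=3,\\
\asymp_\PP n^{\frac12-\frac1p-\frac3{2q}},&3<q\le\infty .
\end{cases}
\]
In particular, $\mathcal E_q(\cD)\to0$ in probability if and only if $q<3p/(p-2)$.
\end{theorem}

\begin{proof}
Write the vertices of a simplex as $x_j=z+r\theta_j$, where $z$ is the circumcenter and $r=\rho n^{-1/p}$ is the circumradius. The spherical Blaschke--Petkantschin formula \cite[Theorem 7.3.1]{SW} states that
\[
dx_0\cdots dx_p=p!\,r^{p^2-1}\Delta(\theta)\,dz\,dr\,d\theta .
\]
A given $(p+1)$-tuple is a Delaunay simplex with conditional probability $(1-m)^{n-p-1}$, where $m=\int_{B(z,r)}f$. Among simplices with circumball in the cube, the expected number of Delaunay simplices therefore has density at most
\begin{equation}\label{eq:intensity}
Cn\,\rho^{p^2-1}e^{-c\rho^p}\Delta(\theta)
\end{equation}
with respect to $dz\,d\rho\,d\theta$. For $1\le\rho\le2$ the density is at least $cn\Delta(\theta)$.

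\medskip\noindent\emph{Upper bounds.}
On $G_n$, Lemma \ref{lem:local} shows that every Delaunay simplex meeting $\Omega$ has its circumball in the cube. We count only simplices with this last property. Cramer's rule gives $\kappa(S)\le C/\Delta$, so by \eqref{eq:err} the gradient error on $S$ is at most $Cr/\Delta$.

By \eqref{eq:intensity} and Lemma \ref{lem:small}, the expected number of simplices with $\Delta\le t$ is at most $Cnt^2$. Likewise, the expected number with $\rho/\Delta\ge a\sqrt n$ is at most $C/a^2$. These estimates give the upper bounds for $\Lambda(\cD)$ and for $q=\infty$.

For finite $q$, recall that $S$ has volume $r^p\Delta$. The expected contribution to $\mathcal E_q^q$ from simplices with $\Delta>t$ is at most
\[
Cn^{-q/p}\int_{\Delta>t}\Delta^{2-q}\,d\theta .
\]
By Lemma \ref{lem:small} and a dyadic decomposition, the integral is $O(1)$ for $q<3$, $O(\log(1/t))$ for $q=3$, and $O(t^{3-q})$ for $q>3$. Take $t=1/(a\sqrt n)$. With probability at least $1-C/a^2$ there are no other simplices, so Markov's inequality gives the stated bounds.

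\medskip\noindent\emph{Lower bounds.}
Let $Q$ be a non-scalar Hessian of $\phi$ at an interior point $x^*$ of $\Omega$. Take an orthonormal eigenbasis $e_1,\dots,e_p$ with $Q_{11}\ne Q_{22}$, and consider the flat configuration
\[
\theta^*=(e_1,-e_1,e_2,-e_2,e_3,\dots,e_{p-1}).
\]
For $p=3$ this is just a square. Its last $p$ points affinely span $e_p^\perp$. For $\theta$ in a small neighborhood $U$ of $\theta^*$, let $d$ be the distance from $\theta_0$ to the affine hull of the other points. Let $\sum_{j\ge1}\beta_j\theta_j$, with $\sum\beta_j=1$, be the nearest point of that hull. Then $\Delta\asymp d$, and $\beta$ is close to $(-1,1,1,0,\dots,0)$.

Let $z$ lie in a small ball $V$ about $x^*$, and put $g(y)=\phi(y)-\phi(z)-\nabla\phi(z)\cdot(y-z)$. We have
\[
r^{-1}\,\nabla_Sg\cdot\Big(\theta_0-\sum_{j\ge1}\beta_j\theta_j\Big)=r^{-2}\Big(g(x_0)-\sum_{j\ge1}\beta_jg(x_j)\Big).
\]
By Taylor's theorem, the right side is as close as we wish to $Q_{11}-Q_{22}\ne0$ when $U$, $V$ and $r$ are small. Thus $|\nabla_Sg|\ge cr/d$, whereas $|\nabla g|\le Cr$ on $S$. For small $d$ this gives
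\begin{equation}\label{eq:sliver}
\kappa(S)\ge c/d,\qquad|\nabla_S\phi-\nabla\phi(y)|\ge cr/d\quad(y\in S).
\end{equation}

Fix a large $a$ and put $t=a/\sqrt n$. Let $Z$ count the Delaunay simplices that, for some ordering of their vertices, have $z\in V$, $1\le\rho\le2$, $\theta\in U$ and $t\le d\le2t$. Hyperplanes near $e_p^\perp$ cross the sphere transversally near $e_1$. Integrating first over $\theta_0$ therefore shows that the admissible $\theta$ have measure at least $ct$. Hence $\E Z\ge cnt^2=ca^2$.

To bound $\E Z^2$, first take two counted simplices with disjoint closed circumballs, of masses $m,m'\le C/n$. Their vertex sets are disjoint, and
\[
(1-m-m')^{n-2p-2}\le(1+C/n)(1-m)^{n-p-1}(1-m')^{n-p-1}.
\]
Such pairs contribute at most $(1+C/n)(\E Z)^2$. If instead the circumballs meet, the second simplex lies within $6n^{-1/p}$ of the first circumcenter. Condition on the first simplex and on the emptiness of its circumball. The number of further points within that distance is then binomial with bounded mean, so the expected number of choices for the second simplex is bounded. These pairs, including identical ones, contribute at most $C\,\E Z$. Chebyshev's inequality now gives $\PP(Z=0)\le C/a^2+C/n$.

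A counted simplex lies in $\Omega$ and has volume at least $ct/n$. If $Z\ge1$, then \eqref{eq:sliver} yields $\Lambda(\cD)\ge c\sqrt n/a$ and
\[
\mathcal E_q(\cD)\ge c\,n^{-1/p}t^{-1}(t/n)^{1/q}=c\,a^{1/q-1}n^{\frac12-\frac1p-\frac3{2q}} .
\]
Since $a$ is arbitrary, the lower bounds follow. The exponent vanishes at $q=3p/(p-2)$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $p\ge2$, and let $\cT_n$ be the triangulation of Theorem \ref{thm:upper} for the scale of Lemma \ref{lem:scale}. For $0<\alpha\le1$, let $\mathcal F_\alpha$ consist of the $\phi\in C^1([0,1]^p)$ with $|\nabla\phi(x)-\nabla\phi(y)|\le|x-y|^\alpha$. Then
\begin{align*}
\sup_{\phi\in\mathcal F_\alpha}\mathcal E_q(\cT_n)&=O_\PP(n^{-\alpha/p})\qquad(1\le q<\infty),\\
\sup_{\phi\in\mathcal F_\alpha}\mathcal E_\infty(\cT_n)&=O_\PP\big(n^{-\alpha/p}(\log n)^{p+2+\alpha/p}\big).
\end{align*}
Every estimator based on the values of $\phi$ at $n$ points has worst-case gradient error at least $cn^{-\alpha/p}$ over $\mathcal F_\alpha$, already in $L^1(\Omega)$.
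\end{theorem}

\begin{proof}
On $G_n$, Theorem \ref{thm:upper} and \eqref{eq:err} give
\[
|\nabla\hat F_{\cT_n}(x)-\nabla\phi(x)|\le C\big(nR(x)^p\big)^{p+2}R(x)^\alpha
\]
for all $\phi\in\mathcal F_\alpha$ and almost all $x\in\Omega$. By \eqref{eq:tail}, the $q$th moment of the right side is $O(n^{-q\alpha/p})$, uniformly in $x$. Fubini's theorem and Markov's inequality give the first bound. The second follows from $R\le h_n$.

The last assertion is the standard bump argument. Cut $\Omega$ into between $2n$ and $Cn$ equal cubes. At least half have no data point in their interior. A smooth bump of height $cn^{-(1+\alpha)/p}$ in each of these gives $\phi\in\mathcal F_\alpha$ with $\|\nabla\phi\|_{L^1(\Omega)}\ge cn^{-\alpha/p}$. The functions $\phi$ and $-\phi$ produce the same data.
\end{proof}

The local adaptivity theorem of \cite{LY} assumes only that $\phi\in C^1$. For that class, no choice of triangulations gives uniform convergence.

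\begin{corollary}
Let $p\ge2$. Almost surely, for every sequence of triangulations $\cT_n$ of $\{X_1,\dots,X_n\}$ there is $\phi\in C^1([0,1]^p)$ with $\limsup_n\mathcal E_\infty(\cT_n)=\infty$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:random} to a smaller cube inside $\Omega$. By the Borel--Cantelli lemma, almost surely every such sequence has simplices $S_n\in\cT_n$ that meet the interior of $\Omega$ and satisfy $\kappa(S_n)\to\infty$. A $1$-Lipschitz function on the vertices of $S_n$ can be extended to $\R^p$ and mollified without increasing its Lipschitz constant. So the map $\phi\mapsto\nabla_{S_n}\phi$ has norm at least $c\kappa(S_n)$ on $C^1([0,1]^p)$. The uniform boundedness principle gives the required $\phi$.
\end{proof}

\section{Comparisons of Triangulation Learners}

The table collects the orders of magnitude for $p\ge3$. The Delaunay column refers to a fixed target as in Theorem \ref{thm:del}. The errors in the other two columns are worst cases over $\mathcal F_1$.

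\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
&Delaunay&Cone-weighted&Any triangulation, at least\\
\hline
$\Lambda$&$n^{1/2}$&$O((\log n)^{p+2})$&$\omega_n^{1/(2p-2)}$\\
$\mathcal E_q$, $q<3$&$O(n^{-1/p})$&$n^{-1/p}$&$n^{-1/p}$\\
$\mathcal E_q$, $3<q<\infty$&$n^{1/2-1/p-3/(2q)}$&$n^{-1/p}$&$n^{-1/p}$\\
$\mathcal E_\infty$&$n^{1/2-1/p}$&$n^{-1/p+o(1)}$&$n^{-1/p}$\\
\hline
\end{tabular}
\end{center}

For example, take the saddle $\phi=x_1x_2$ used as an illustration in \cite{LY}, and add a third feature. The gradient of the DTL then converges in $L^q$ exactly when $q<9$, and its maximum error grows like $n^{1/6}$. On the same data, the cone-weighted learner has maximum error at most $n^{-1/3+o(1)}$.

This is compatible with the geometric optimality of the DTL. The loss $H$ is the interpolation error of the single function $|x|^2$. For that function the fitted gradient is twice the circumcenter, so its error is at most twice the circumradius, however flat the simplex is. The same example shows that the Hessian assumption in Theorem \ref{thm:del} cannot be dropped.

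\section{Discussion}

For $p\ge3$, the maximum gradient error of the DTL exceeds that of the cone-weighted learner by a factor of at least $\sqrt n$, up to logarithms. Optimal rates from random points are already known for other approximation methods, such as moving least squares; see Krieg and Sonnleitner \cite{KS}. Theorem \ref{thm:rate} shows that they are also available to a learner that is linear on each simplex and has exactly the data points as vertices.

The order of the best flatness is determined here only for $p=2$. For $p\ge3$ we have shown that $\kappa_p(K)$ grows polynomially, but the exponents $1/(2p-2)$ and $p+2$ do not match. We have not treated simplices near the boundary of the convex hull, and the constants in the construction are not tuned for computation. The responses are noiseless throughout; for the risk of simplicial interpolation under noise, see Belkin, Hsu and Mitra \cite{BHM}.

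\end{document}
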